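# Online temporal-difference control with function approximation for discrete-time Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Temporal-difference (TD) methods for the quadratic control of Markov jump linear systems (MJLS) store one matrix per mode and start from a stabilizing controller. We give an online TD control method that uses function approximation over the modes and needs no such controller. We assume observed modes, known system matrices, state weights at least $I$, optimal cost at most $H\|x\|^2$, and a simulator of the chain that can be restarted at visited modes. Suppose that a linear combination of features, with coefficients of norm at most $\rho$, uniformly approximates the inverses of the optimal averaged cost matrices to accuracy $\varepsilon/(16nH^9)$, where $n$ is the state dimension. Then the method yields a mean square stabilizing control whose cost is within a factor $1+\varepsilon$ of the optimum. The expected number of simulator calls per time step is polynomial in $n,H,\rho,1/\varepsilon$, whatever the number of modes. For a finite class of candidates containing an equally good approximation, it is logarithmic in the size of the class. Two examples show that ordinary TD(λ) can diverge with exact features, and that without restarts exponentially many trajectories may be needed.**

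***Index Terms*—Markov jump linear systems, reinforcement learning, function approximation, online convex optimization.**

## I. Introduction

A plant with $m$ components that can fail has $2^m$ operating modes. The theory of MJLS [3] describes the optimal controller of such a plant by one matrix per mode, and computes these matrices from the transition probabilities. For large $m$, neither the probabilities nor the table of matrices is within reach.

The first difficulty has received much attention. The transition matrix can be confined to a polytope [4] or estimated [5], [6], and it can be bypassed by Q-learning [7]. Costa and Aya [2] evaluated controllers by TD(λ) on simulated mode paths. Beirigo, Todorov and Barreto [1] made this evaluation online, with the stated aim of bringing reinforcement learning techniques to MJLS. The results of [1], [2] require a stabilizing initial controller and a fourth-moment condition. All of these methods work mode by mode.

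The usual answer to the second difficulty is function approximation. In Markov decision processes (MDP), on-policy TD with linear features converges for the *evaluation* of a policy [8]. For *control* it is much less reliable: approximate value iteration can diverge [9], with optimal stopping as a classical exception [10]. The obstacle is not peculiar to one algorithm. Even if the optimal action-value function is exactly linear in $d$ features and a simulator is available, planning in a discounted MDP can require $e^{\Omega(d)}$ calls [11]. Polynomial guarantees use further assumptions, such as linearity of the values of all policies [12] or coverability [13].

The general planners of [14], [15] use no features, but their bounds are exponential in the horizon or in the inverse accuracy. With exogenous noise and bounded costs, one can replay the same paths under many controllers [16]. This does not suffice for MJLS, whose cost may be carried by exponentially rare paths (Section V).

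We show that for MJLS it is enough to approximate the *optimal* solution. We assume nothing about the values of other controllers, the mixing of the chain, or fourth moments. The method has three ingredients:

- it parametrizes the *inverses* of the cost matrices;
- it takes temporal differences of the *costate*;
- it samples modes in proportion to the energy that the current controller sends to them.

With these choices, the excess cost of the changing greedy controller is bounded by the regret of an online linear optimization problem. To our knowledge, this is the first guarantee for TD control of MJLS with function approximation over the modes.

Each ingredient has a precedent. Convexity in the inverse Lyapunov matrix underlies LMI synthesis [4]. Costate differences come from dual heuristic programming [17], which can diverge in general [18]. The sampling is the splitting method of [19]. The parameter updates are online gradient descent [20] and exponential weights [21], with a constraint reduction from [22]. Our contribution is the inequality that connects them (Lemma 3) and the resulting guarantees.

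Section II collects the preliminaries. Section III contains the algorithm, the results and their proofs. Sections IV and V present the examples, and Section VI concludes.

## II. Preliminaries

Let $\theta$ be a Markov chain on $\mathcal S=\{1,\dots,N\}$ with transition matrix $[p_{ij}]$, and write $\mathcal E_i(X)\triangleq\sum_jp_{ij}X_j$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The system is

$$x^{k+1}=A_{\theta^k}x^k+B_{\theta^k}u^k,\qquad z^k=C_{\theta^k}x^k+D_{\theta^k}u^k, \tag{1}$$

with $x^k\in\mathbb R^n$, $C_i'D_i=0$ and $D_i'D_i>0$. Put

$$Q_i\triangleq C_i'C_i,\qquad R_i\triangleq D_i'D_i,\qquad G_i\triangleq B_iR_i^{-1}B_i'.$$

### A. Jump linear quadratic optimal control

The controller observes $(\theta^k,x^k)$ and may be randomized. Its cost is $\mathfrak J(\theta^0,x^0,u)\triangleq\sum_{k\ge0}\mathbb E\|z^k\|^2$.

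*Definition 1:* A control is *mean square stabilizing* if $\mathbb E\|x^k\|^2\to0$ for every initial condition. ▽

For $Y>0$, define

$$\mathcal R_j(Y)\triangleq Q_j+A_j'(Y^{-1}+G_j)^{-1}A_j,\qquad \mathcal F_j(Y)\triangleq-(R_j+B_j'YB_j)^{-1}B_j'YA_j.$$

Then

$$x'\mathcal R_j(Y)x=\min_u\{x'Q_jx+u'R_ju+(A_jx+B_ju)'Y(A_jx+B_ju)\}, \tag{2}$$

and the minimizer is $u=\mathcal F_j(Y)x$. In terms of $Z=Y^{-1}$, this *greedy step* has costate, next state and stage cost

$$\xi_+=(Z+G_j)^{-1}A_jx,\qquad x_+=Z\xi_+,\qquad c=x'Q_jx+\xi_+'G_j\xi_+, \tag{3}$$

with $u=-R_j^{-1}B_j'\xi_+$.

If (1) is mean square stabilizable and all $Q_i>0$, the optimal cost is $x^{0\prime}X_{\theta^0}x^0$, where

$$X_j=\mathcal R_j(Y_j^*),\qquad Y_i^*\triangleq\mathcal E_i(X), \tag{4}$$

and the optimal gains are $\mathcal F_j(Y_j^*)$ [3, Chapter 4]. The following assumption holds throughout.

*Assumption 1:* System (1) is mean square stabilizable, $Q_i\ge I$, and $X_i\le HI$ for all $i$, where $H\ge2$ is a known integer. ▽

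After scaling, every stabilizable system with $Q_i>0$ satisfies Assumption 1 for some $H$, which plays the role of an effective horizon. Note that

$$Z_i^*\triangleq(Y_i^*)^{-1}\in\mathbb B\triangleq\{Z=Z':H^{-1}I\le Z\le I\}.$$

*Lemma 1:* If $Y^{-1}\in\mathbb B$, then $\mathcal R_j(Y)\le H^2I$, and the greedy step satisfies

$$c\ge\|x\|^2,\qquad c+\|x_+\|^2\le H^2\|x\|^2, \tag{5}$$

$$0\le c+x_+'Y_j^*x_+-x'X_jx\le H^2\|Y-Y_j^*\|^2\|x\|^2. \tag{6}$$

*Proof:* Since $Y\le HY_j^*$, (2) gives $\mathcal R_j(Y)\le HX_j\le H^2I$. Together with $Q_j\ge I$ and $Y\ge I$, this gives (5).

The middle term of (6) is the suboptimality of $u$ in problem (2) for $Y_j^*$. It equals $h'(R_j+B_j'Y_j^*B_j)^{-1}h$, where

$$h=R_ju+B_j'Y_j^*x_+=B_j'(Y_j^*-Y)x_+.$$

Now use $B_j(R_j+B_j'Y_j^*B_j)^{-1}B_j'\le Z_j^*\le I$ and (5). ■

## III. Problem Statement and Main Result

The transition probabilities are unknown. A *simulator call* at mode $i$ returns an independent sample $j\sim p_{i\cdot}$.

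*Problem 1:* Given a parametric family that approximately contains the solution of (4), find a mean square stabilizing control with cost at most $(1+\varepsilon)x^{0\prime}X_{\theta^0}x^0$. The number of simulator calls should depend on the complexity of the family rather than on $N$. ▽

### A. The algorithm

The algorithm maintains a function $Z:\mathcal S\to\mathbb B$, evaluated only where needed, and a list of *particles* $(i,x)$ with $\|x\|=1$. A particle represents one unit of energy that is about to undergo a transition out of mode $i$.

**Algorithm 1** (one episode)

**Require:** a starting particle, a stepsize $\gamma>0$, an integer budget $K\ge1$.

Put the starting particle in an empty list. While the list is nonempty:

1. Remove the oldest particle $(i,x)$, and set $\xi=Z_i^{-1}x$.
2. If fewer than $K$ calls have been made in this episode:
   - draw $j\sim p_{i\cdot}$ and compute (3) with $Z=Z_j$;
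   - set $\delta=Q_jx+A_j'\xi_+-\xi$;
   - insert $\nu$ copies of $(j,x_+/\|x_+\|)$, where $\nu$ is $\|x_+\|^2$ randomly rounded to an adjacent integer so that $\mathbb E\nu=\|x_+\|^2$.

   Otherwise, set $\delta=-\xi$.
3. Update $Z$ at mode $i$ with $g=\delta\xi'+\xi\delta'$, by (7) or (8) below.

The parameters, and hence the controller, change after every transition. They are carried over from one episode to the next. We consider two architectures, each with an *accuracy* $\eta$ and a *complexity* $\Omega$.

**(F) Linear features.** Let $\phi:\mathcal S\to\mathbb R^d$ with $\|\phi(i)\|\le1$. The parameters are symmetric matrices $W_1,\dots,W_d$, initially zero. Set

$$\hat Z_i=\sum_a\phi_a(i)W_a,\qquad Z_i=\Pi(\hat Z_i),$$

where $\Pi$ is the Frobenius projection onto $\mathbb B$, that is, eigenvalue clipping. With $\Delta=\hat Z_i-Z_i$, the update is

$$W_a\leftarrow W_a-\gamma\phi_a(i)\tilde g,\qquad \tilde g=g+\frac{\max\{0,-\langle g,\Delta\rangle\}}{\|\Delta\|_F^2}\Delta, \tag{7}$$

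where $\tilde g=g$ if $\Delta=0$. We assume that some $W^\circ$ satisfies

$$\tfrac12\sum_a\|W_a^\circ\|_F^2\le\Omega,\qquad \max_i\Big\|\sum_a\phi_a(i)W_a^\circ-Z_i^*\Big\|_F\le\eta.$$

**(C) A finite class.** Let $\{Y^f\}$ be a family of at most $e^\Omega$ functions on $\mathcal S$ with $I\le Y_i^f\le HI$. Set $Z_i=\sum_fw_f(Y_i^f)^{-1}$, where the probability vector $w$ is initially uniform. The update is

$$w_f\leftarrow w_f\exp\big(-\gamma\langle g,(Y_i^f)^{-1}\rangle\big), \tag{8}$$

followed by normalization. We assume that some $f^\circ$ satisfies $\max_i\|Y_i^{f^\circ}-Y_i^*\|_F\le\eta$.

### B. Main results

Define

$$\beta\triangleq8H^{10}K\gamma+2H^5\eta,\qquad \zeta\triangleq16H^6e^{-K/(16H^6)},$$

and let $Y_i^\ell$ be the value of $Z_i^{-1}$ at the beginning of episode $\ell$.

*Theorem 1:* Use (F) or (C), and suppose $\beta\le1/2$. Run $L$ episodes from particles $(i_\ell,x_\ell)$, which may depend on the past. Then

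$$\frac1L\sum_{\ell=1}^L\mathbb E\big\|(Y^\ell_{i_\ell}-Y^*_{i_\ell})x_\ell\big\|^2\le H\Big(\frac{\Omega}{\gamma L}+H\beta+\zeta\Big). \tag{9}$$

The expected total number of simulator calls is at most $2HL+2\Omega/\gamma$.

The next theorem solves Problem 1.

*Theorem 2:* Let $0<\varepsilon\le1$, and let $\Omega\ge1$ be known.

(a) Use (F) or (C), and suppose $\eta\le\varepsilon/(16nH^9)$. There is a mean square stabilizing randomized control with

$$\mathfrak J(\theta^0,x^0,u)\le(1+\varepsilon)\,x^{0\prime}X_{\theta^0}x^0\quad\text{for all }\theta^0,x^0. \tag{10}$$

At each time step it runs Algorithm 1 from the current mode, and the expected number of simulator calls is

$$O\big(\Omega\,n^2H^{24}\varepsilon^{-2}\log(nH/\varepsilon)\big). \tag{11}$$

(b) Use (F), put $\varepsilon'=\varepsilon/(2500d^2H^4)$, and suppose $\eta\le\varepsilon'/(16nH^9)$. If episodes may start at any mode, one can compute a fixed feedback $u^k=F_{\theta^k}x^k$ that, with probability at least $0.9$, is mean square stabilizing and satisfies (10). The expected *total* number of calls is $d$ times (11), with $\varepsilon'$ in place of $\varepsilon$.

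The last theorem is the counterpart of [1, Theorem 1]. It allows features and a controller that changes at every transition.

*Theorem 3:* Use (F) with $\eta=0$ and linearly independent functions $\phi_1,\dots,\phi_d$, and suppose $I<Y_i^*<HI$ for all $i$. Let the starting particles be i.i.d., giving positive probability to every pair of a mode and a coordinate vector. In episode $\ell$, use

$$K_\ell=\lceil16H^6\log(\ell+1)\rceil,\qquad\gamma_\ell=1/(16H^{10}K_\ell\,\ell).$$

Then, with probability one, $Y^\ell\to\mathcal E(X)$, and the gains $\mathcal F_i(Y_i^\ell)$ converge to the optimal ones.

*Remark 1:* Under (F), an update takes $O(dn^2+n^3)$ operations once $Q_j$, $G_j$ and the features are evaluated. Part (a) therefore runs in expected polynomial time per step. Under (C), only the number of calls is logarithmic in the size of the class. ▽

*Remark 2:* Suppose that $Y^*$ itself, rather than its inverse, is linear in the features, with coefficients of norm at most $\rho$. Take an $\eta$-net of the coefficients and clip the eigenvalues to $[1,H]$. This gives (C) with $\Omega\le dn^2\log(1+2\rho/\eta)$. The optimal action-value function is then linear in known features, as in the lower bound of [11], yet polynomially many calls suffice. ▽

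### C. Proofs

By Lemma 1, every update has $\|\xi\|\le H$ and $\|\delta\|\le H^2$. Indeed, $\delta$ is either $-\xi$ or $(\mathcal R_j(Z_j^{-1})-Z_i^{-1})x$. Hence $\|g\|_F\le\Gamma\triangleq2H^3$.

Define

$$\Phi\triangleq\tfrac12\sum_a\|W_a-W_a^\circ\|_F^2\ \text{ under (F)},\qquad \Phi\triangleq-\log w_{f^\circ}\ \text{ under (C)}.$$

In both cases $\Phi\ge0$, and initially $\Phi\le\Omega$.

*Lemma 2:* An update at mode $i$ changes every $Z_j$ by at most $\gamma\Gamma$ in norm. Moreover, with $Z_i$ evaluated before the update,

$$\langle g,Z_i-Z_i^*\rangle\le\frac{\Phi_{\rm before}-\Phi_{\rm after}}{\gamma}+\frac{\gamma\Gamma^2}{2}+\Gamma\eta. \tag{12}$$

*Proof:* Under (F), we have $\|\tilde g\|_F\le\|g\|_F$ and $\Pi$ is nonexpansive, which gives the first claim. By construction $\langle\tilde g,\Delta\rangle\ge0$. Since $Z_i^*\in\mathbb B$, the projection property gives $\langle\Delta,Z_i-Z_i^*\rangle\ge0$. Consequently,

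$$\langle g,Z_i-Z_i^*\rangle\le\langle\tilde g,\hat Z_i-Z_i^*\rangle\le\Big\langle\tilde g,\sum_a\phi_a(i)(W_a-W_a^\circ)\Big\rangle+\Gamma\eta.$$

Expanding the square in $\Phi_{\rm after}$ gives (12).

Under (C), the losses $l_f=\langle g,(Y_i^f)^{-1}\rangle$ lie in $[-\Gamma,\Gamma]$. Along the path $w_f(s)\propto w_fe^{-sl_f}$, the norm $\|\dot w\|_1$ is the mean absolute deviation of $l$, which is at most $\Gamma$. This gives the first claim. By Hoeffding's lemma,

$$\Phi_{\rm after}-\Phi_{\rm before}=\gamma l_{f^\circ}+\log\sum_fw_fe^{-\gamma l_f}\le\gamma l_{f^\circ}-\gamma\langle g,Z_i\rangle+\gamma^2\Gamma^2/2.$$

Finally, $\|(Y_i^{f^\circ})^{-1}-Z_i^*\|_F\le\eta$, so $l_{f^\circ}\le\langle g,Z_i^*\rangle+\Gamma\eta$. ■

We now relate the left side of (12) to the cost. With $\xi=Z_i^{-1}x$, define

$$U_Z(i,x)\triangleq2\xi'x-\xi'Z_i^*\xi=x'Y_i^*x-(\xi-Y_i^*x)'Z_i^*(\xi-Y_i^*x). \tag{13}$$

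This function is quadratic in $x$. For $\|x\|=1$ and $Z_i,\tilde Z_i\in\mathbb B$, the two costates satisfy $\|\xi-\tilde\xi\|\le H^2\|Z_i-\tilde Z_i\|$. Therefore

$$|U_Z(i,x)-U_{\tilde Z}(i,x)|\le(2+2H)\|\xi-\tilde\xi\|\le3H^3\|Z_i-\tilde Z_i\|. \tag{14}$$

*Lemma 3:* In a step with a simulator call, put $y=Z_i^*\xi$. Then

$$\langle g,Z_i-Z_i^*\rangle\ge c+U_Z(j,x_+)-U_Z(i,x)-y'(X_j-Y_i^*)y, \tag{15}$$

and the last term has conditional mean zero. In a step without a call, $\langle g,Z_i-Z_i^*\rangle\ge-U_Z(i,x)$.

*Proof:* Let $\hat\xi=Q_jx+A_j'\xi_+$. By (3), $\hat\xi'x=c+\xi_+'x_+$. Apply the inequality $v'M^{-1}v\ge2v'b-b'Mb$ to each of the two terms of (4):

$$\begin{aligned}y'X_jy&=y'Q_jy+(A_jy)'(Z_j^*+G_j)^{-1}(A_jy)\\&\ge2y'Q_jx-x'Q_jx+2\xi_+'A_jy-\xi_+'(Z_j^*+G_j)\xi_+\\&=2\hat\xi'y-c-\xi_+'Z_j^*\xi_+.\end{aligned}$$

Since $(Z_i-Z_i^*)\xi=x-y$, we obtain

$$\begin{aligned}\langle g,Z_i-Z_i^*\rangle&=2(\hat\xi-\xi)'(x-y)\\&\ge c+(2\xi_+'x_+-\xi_+'Z_j^*\xi_+)-2\xi'x+2\xi'Z_i^*\xi-y'X_jy.\end{aligned}$$

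This is (15), because $\xi_+=Z_j^{-1}x_+$ and $\xi'Z_i^*\xi=y'Y_i^*y$. The vector $y$ is determined before $j$ is drawn, and $\mathcal E_i(X)=Y_i^*$, so the last term has mean zero.

Without a call, $\delta=-\xi$, and the left side equals $-U_Z(i,x)+\xi'Z_i^*\xi$. ■

The next two lemmas concern one episode, conditionally on the past and on its starting particle $(i,x)$. Let $\tau$ be the number of calls, $J$ the sum of the stage costs $c$, and $m$ the number of particles, which is also the number of updates. Put $V=x'Y_i^*x\le H$. By (5), $c\ge1$ and $\nu\le H^2-1$. Thus

$$1\le\tau\le\min\{K,J\},\qquad m\le H^2\tau. \tag{16}$$

*Lemma 4:* With $Y_i=Z_i^{-1}$ evaluated at the start of the episode,

$$(1-\beta)\,\mathbb EJ+\frac1H\|(Y_i-Y_i^*)x\|^2\le V+\frac{\Phi_{\rm start}-\mathbb E\Phi_{\rm end}}{\gamma}. \tag{17}$$

*Proof:* Sum Lemma 3 over the episode, whose length is bounded, and take expectations. The last term of (15) drops out. Since $\mathbb E\nu=\|x_+\|^2$, we may replace $U_Z(j,x_+)$ by the sum of $U_Z$ over the inserted particles.

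Every particle other than the first now contributes $+U_Z$ when it is inserted and $-U_Z$ when it is removed. At most $m$ updates separate these two events. By Lemma 2 and (14), the two values differ by at most $3H^3m\gamma\Gamma=6H^6\gamma m$. Hence

$$\mathbb E\sum_{\rm updates}\langle g,Z-Z^*\rangle\ge\mathbb EJ-U_{Z_{\rm start}}(i,x)-6H^6\gamma\,\mathbb Em^2,$$

where each summand is evaluated at the mode being updated.

By (12), the left side is at most

$$(\Phi_{\rm start}-\mathbb E\Phi_{\rm end})/\gamma+(2H^6\gamma+2H^3\eta)\,\mathbb Em.$$

By (16), $8H^6\gamma m^2+2H^3\eta m\le\beta\tau\le\beta J$. Finally, (13) gives $U_{Z_{\rm start}}(i,x)\le V-\|(Y_i-Y_i^*)x\|^2/H$. ■

A destabilizing controller might appear cheap because the budget cuts its episodes short. The next lemma rules this out.

*Lemma 5:* However $Z$ evolves in $\mathbb B$, we have $\mathbb EJ\ge V-\zeta$.

*Proof:* For $t\le\tau$, let $J_t$ be the cost after $t$ calls, and put

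$$M_t=J_t+\sum_{(i',x')\in\text{list}}(x')'\,Y_{i'}^*\,x'-t/2.$$

Let $s=M_{t+1}-M_t$. The left inequality in (6), together with (4), shows that $s$ has conditional mean at least $-1/2$. By (5), $|s|\le2H^3$.

Let $\kappa=8H^6$ and

$$f(M)=-\kappa\log\big(e^{-M/\kappa}+e^{-K/(2\kappa)}\big)\le\min\{M,K/2\}.$$

With $\sigma(M)=(1+e^{(K/2-M)/\kappa})^{-1}$, we have $f'=1-\sigma$ and $|f''|\le\sigma/\kappa$. Also, $\sigma(M+v)\le e^{|v|/\kappa}\sigma(M)\le2\sigma(M)$ for $|v|\le2H^3$. Since $s^2\le\kappa/2$, Taylor's theorem gives

$$f(M_t+s)\ge f(M_t)+(1-\sigma(M_t))\,s-\sigma(M_t)/2.$$

The conditional mean of the right side is at least $f(M_t)-1/2$. Thus $f(M_t)+t/2$, stopped at $\tau$, is a submartingale.

At time $\tau$ there are two cases. If the list is empty, then $f(M_\tau)+\tau/2\le M_\tau+\tau/2=J$. Otherwise $\tau=K$, and $f(M_\tau)+\tau/2\le K\le J$. Therefore

$$\mathbb EJ\ge f(V)\ge V-\kappa e^{(H-K/2)/\kappa}\ge V-\zeta.\qquad■$$

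*Proof of Theorem 1:* By Lemma 5, $(1-\beta)\mathbb EJ\ge V-H\beta-\zeta$. So (17) yields

$$\frac1H\|(Y_i-Y_i^*)x\|^2\le\frac{\Phi_{\rm start}-\mathbb E\Phi_{\rm end}}{\gamma}+H\beta+\zeta. \tag{18}$$

Summing over the episodes gives (9). From (16) and (17) we also get

$$\tfrac12\mathbb E\tau\le H+(\Phi_{\rm start}-\mathbb E\Phi_{\rm end})/\gamma,$$

and summing gives the bound on the number of calls. ■

*Proof of Theorem 2:* (a) Put $\varepsilon_0=\varepsilon/(8nH^3)$, and choose

$$K=\Big\lceil16H^6\log\frac{16H^6}{\varepsilon_0}\Big\rceil,\qquad\gamma=\frac{\varepsilon_0}{8H^{11}K},\qquad L=\Big\lceil\frac{\Omega}{\gamma\varepsilon_0}\Big\rceil.$$

Then $\zeta\le\varepsilon_0$ and $H\beta\le2\varepsilon_0$, so $\beta\le1/2$.

Given a mode $i$, reset the parameters and run $L$ episodes from $(i,x_\ell)$, where the $x_\ell$ are independent, uniformly chosen coordinate vectors. Let $\bar Y=L^{-1}\sum_\ell Y_i^\ell$, so that $I\le\bar Y\le HI$. Since $x_\ell$ is independent of $Y^\ell$, (9) and convexity give

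$$\mathbb E\|\bar Y-Y_i^*\|_F^2\le4nH\varepsilon_0=\frac{\varepsilon}{2H^2}. \tag{19}$$

The expected number of calls is at most $4HL$, which is of order (11).

At time $k$, compute $\bar Y$ for $i=\theta^k$ with fresh randomness, and apply $u^k=\mathcal F_i(\bar Y)x^k$. Let $v_k=\mathbb E[x^{k\prime}X_{\theta^k}x^k]$, which is finite by (5). From (6), (19) and $\|x^k\|\le\|z^k\|$, we get

$$(1-\varepsilon/2)\,\mathbb E\|z^k\|^2+v_{k+1}\le v_k. \tag{20}$$

Summing over $k$ proves (10). It also shows that $\sum_k\mathbb E\|x^k\|^2<\infty$, so the control is mean square stabilizing.

(b) There are at most $d$ modes $i_s$ such that every feature vector can be written as $\phi(i)=\sum_s\alpha_s(i)\phi(i_s)$ with $|\alpha_s(i)|\le2$. Such a barycentric spanner can be found from the features alone, in time polynomial in $N$ and $d$ [23].

Compute $\bar Y_s$ at each $i_s$ as in (a), with $\varepsilon'$ in place of $\varepsilon$, and set

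$$\check Z_i=\Pi\Big(\sum_s\alpha_s(i)\bar Y_s^{-1}\Big),\qquad F_i=\mathcal F_i(\check Z_i^{-1}).$$

Comparing with the linear function defined by $W^\circ$ gives

$$\max_i\|\check Z_i-Z_i^*\|_F\le2\sum_s\|\bar Y_s-Y_{i_s}^*\|_F+(2d+1)\eta.$$

Let $\omega^2=\varepsilon'/(2H^2)$, so that $\eta\le\omega$. By (19), the right side has mean at most $5d\omega$. By Markov's inequality, it is at most $50d\omega$ with probability at least $0.9$. On this event,

$$H^2\|\check Z_i^{-1}-Y_i^*\|^2\le2500d^2H^6\omega^2=\varepsilon/2\quad\text{for all }i,$$

and (20) holds for the fixed gains $F_i$. ■

*Proof of Theorem 3:* Here $\beta_\ell=1/(2\ell)$ and $\zeta_\ell\le16H^6/(\ell+1)$. Thus $\sum_\ell\gamma_\ell=\infty$ and $\sum_\ell\gamma_\ell(H\beta_\ell+\zeta_\ell)<\infty$.

Let $e(W)$ be the left side of (18), averaged over the starting particle. It is a continuous function of $W$, and

$$\mathbb E[\Phi_{\ell+1}\mid\text{past}]\le\Phi_\ell-\gamma_\ell e(W^\ell)+\gamma_\ell(H\beta_\ell+\zeta_\ell).$$

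By the Robbins–Siegmund theorem [24], almost surely $\Phi_\ell$ converges and $\sum_\ell\gamma_\ell e(W^\ell)<\infty$. So $W^\ell$ is bounded and has a limit point at which $e=0$.

At that point, $\Pi(\hat Z_i)=Z_i^*$ for all $i$. Since $Z_i^*$ is interior to $\mathbb B$, this forces $\hat Z_i=Z_i^*$. By linear independence, the limit point is $W^\circ$. Hence $\Phi_\ell\to0$, and the conclusion follows by continuity. ■

## IV. Example: Divergence of TD(λ) with Exact Features

One might hope simply to add features to the updates of [1], [2] and appeal to the on-policy theory of [8]. This fails. The following example adapts the classical one in [9], with the plant gain playing the role of off-policy sampling.

Fix $\lambda\in[0,1)$ and an integer $\alpha>2/(1-\lambda)$. The modes are $(1,s)$ and $(2,s)$, with $s=\pm1$. The chain moves from $(1,s)$ to $(2,s)$, and from $(2,s)$ to either of $(1,\pm1)$ with equal probability. Take

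$$n=1,\qquad B_i=0,\qquad Q_i=R_i=1,\qquad A_{(1,s)}=0,\qquad A_{(2,s)}=\sqrt\alpha.$$

The state vanishes within two steps, so the fourth-moment condition of [1] holds.

Use the three-parameter family $Y_{(a,s)}=r_a+r_3s$, with feature vector $\phi$. Since $Y^*_{(1,s)}=1+\alpha$ and $Y^*_{(2,s)}=1$, the family contains both $Y^*$ and its inverse. Draw $\theta^0$ from the stationary law, which is uniform, and apply the standard update

$$r\leftarrow r+\gamma_t\phi(\theta^0)\sum_{k\ge0}\lambda^k(A_{\theta^1}\cdots A_{\theta^k})^2\big(1+A_{\theta^{k+1}}^2Y_{\theta^{k+1}}-Y_{\theta^k}\big).$$

From $(1,s)$, the sum equals $1+\alpha Y_{(2,s)}-Y_{(1,s)}+\lambda\alpha(1-Y_{(2,s)})$. From $(2,s)$, it equals $1-Y_{(2,s)}$. Multiplying by $s$ and averaging gives

$$\mathbb Er_3^{t+1}=\Big(1+\frac{\gamma_t}{2}\big[(1-\lambda)\alpha-2\big]\Big)\mathbb Er_3^t.$$

Thus $|\mathbb Er_3^t|\to\infty$ whenever $r_3^0\ne0$ and $\sum_t\gamma_t=\infty$.

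Theorem 3 does apply to these features, after normalizing them, doubling the cost and taking $H=2\alpha+3$.

## V. Example: Restarts Cannot Be Avoided

Algorithm 1 calls the simulator several times from the same mode. We now show that no method has a guarantee like Theorem 2 if it sees only whole trajectories from the initial mode.

Let $n=2$, let the control be scalar, and take the modes $0,1,\dots,T,+,-,\dagger$. Put $\Lambda=16T+8$ and $v_\pm=(\mp1,1)'$. The weights are $R_i=1$ and $Q_i=I$, except that $Q_\pm=I+\Lambda v_\pm v_\pm'$. The control acts only in mode $0$, and the dynamics are as follows.

- In mode $0$, the next state is $(x_1,u)'$ and the next mode is $1$.
- In mode $t$, for $1\le t<T$, we have $A_t=\sqrt2I$. The next mode is $t+1$ or $\dagger$, with equal probability.
- In mode $T$, we have $A_T=I$. The next mode is either always $+$ or always $-$. This sign is the only unknown.
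- In modes $+$, $-$ and $\dagger$, we have $A_i=0$ and the next mode is $\dagger$.

Equation (4) gives $X_T=2I+\Lambda v_\pm v_\pm'$ and $X_t=X_{t+1}+2I$ for $1\le t<T$. So Assumption 1 holds with $H=34T+16$.

Start from $\theta^0=0$ and $x^0=(1,0)'$. The best cost achievable with first control $u$ is

$$(2T+1)(1+u^2)+\Lambda(u\mp1)^2.$$

Taking $u=\pm1$ shows that the optimal cost is at most $\Lambda/4$. For any fixed $u$, the average over the two signs exceeds $\Lambda$.

A trajectory from mode $0$ reveals the sign with probability $2^{-(T-1)}$. After at most $2^{T-2}$ trajectories, the sign is therefore still unseen with probability at least $1/2$. Averaged over the two chains, the expected cost then exceeds $\Lambda/2$, so on one of them it exceeds twice the optimum.

Hence $2^{\Omega(H)}$ trajectories are necessary, although there are only two candidate solutions. With restarts, Theorem 2(a) needs a number of calls polynomial in $H$.

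## VI. Concluding remarks

Under Assumption 1 and with a restartable simulator, a sufficiently accurate parametric description of the optimal solution is enough to solve the jump linear quadratic problem with polynomially many samples. When the description is linear in the inverse cost matrices, an online TD method also does this in polynomial time per step. The corresponding statement about samples is false for general MDPs [11].

The results have limitations. The approximation must be uniform over the modes and accurate to an inverse power of $H$. The exponents of $H$ are large and have not been optimized, and we report no numerical experiments. We also leave open whether polynomial running time is possible when $\mathcal E(X)$, rather than its inverse, is linear in the features.

Lemma 3 rests on two instances of Fenchel's inequality. This suggests parametrizing the convex conjugate of the value function in problems with constraints or nonquadratic costs.

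## References

[1] R. L. Beirigo, M. G. Todorov, and A. M. S. Barreto, "Online TD(λ) for discrete-time Markov jump linear systems," in *Proc. IEEE Conference on Decision and Control*, 2018.

[2] O. L. V. Costa and J. C. C. Aya, "Monte Carlo TD(λ)-methods for the optimal control of discrete-time Markovian jump linear systems," *Automatica*, vol. 38, pp. 217–225, 2002.

[3] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[4] L. El Ghaoui and M. Ait Rami, "Robust state-feedback stabilization of jump linear systems via LMIs," *Internat. J. Robust Nonlinear Control*, vol. 6, pp. 1015–1022, 1996.

[5] R. L. Beirigo, M. G. Todorov, and A. M. S. Barreto, "Count-based quadratic control of Markov jump linear systems with unknown transition probabilities," in *Proc. IEEE Conference on Decision and Control*, 2017.

[6] Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay, and S. Oymak, "Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds," arXiv:2111.07018.

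[7] X. Zhang, N. Li, X. Li, and Z. Q. Xu, "Identifiability-driven learning methods for stochastic linear quadratic problems with regime switching: Partial exploration and multiple behavior policies," arXiv:2607.26456.

[8] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[9] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.

[10] J. N. Tsitsiklis and B. Van Roy, "Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives," *IEEE Trans. Automat. Control*, vol. 44, 1999.

[11] G. Weisz, P. Amortila, and C. Szepesvári, "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions," in *Proc. Algorithmic Learning Theory*, 2021.

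[12] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári, "Efficient local planning with linear function approximation," in *Proc. Algorithmic Learning Theory*, 2022.

[13] Z. Mhammedi, D. J. Foster, and A. Rakhlin, "The power of resets in online reinforcement learning," in *Proc. NeurIPS*, 2024.

[14] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

[15] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.

[16] S. R. Sinclair *et al.*, "Hindsight learning for MDPs with exogenous inputs," in *Proc. ICML*, 2023.

[17] P. J. Werbos, "Approximate dynamic programming for real-time control and neural modeling," in *Handbook of Intelligent Control*. Van Nostrand Reinhold, 1992.

[18] M. Fairbank and E. Alonso, "The divergence of reinforcement learning algorithms with value-iteration and function approximation," in *Proc. IJCNN*, 2012.

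[19] H. Kahn and T. E. Harris, "Estimation of particle transmission by random sampling," *National Bureau of Standards Applied Mathematics Series*, vol. 12, 1951.

[20] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[21] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. System Sci.*, vol. 55, 1997.

[22] A. Cutkosky, "Parameter-free, dynamic, and strongly-adaptive online learning," in *Proc. ICML*, 2020.

[23] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, 2008.

[24] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.
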